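# On Stepwise Forgetting in Linearized Barlow Twins with Isotropic Minibatch Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linearized Barlow Twins model of Simon et al. (2023), gradient flow from small initialization acquires the top $d$ eigenmodes of a contrastive kernel and then stops, so that it performs kernel PCA. We study how far this conclusion extends to minibatch SGD when the eigenvalues are positive and distinct. Our main result concerns data whose whitened minibatch noise is isotropic, in the limit of small learning rate and large batch size, followed by small generic initialization. There, *the steps continue after the loss has vanished*. Each further step discards the oldest eigenmode in the embedding and admits the next one in the spectrum, at a time we give in closed form. Without weight decay, training ends at the *bottom* $d$ eigenmodes, and kernel PCA survives only above a sharp weight decay threshold. For unbiased gradient estimates we prove two further results. At any sufficiently large fixed batch size and vanishing learning rate, the same endpoint is reached from every full-rank initialization. For non-isotropic data, kernel PCA is unstable for the limiting dynamics below an explicit weight decay, which is positive whenever $d\ge2$.

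## 1. Introduction

Joint embedding losses often have many inequivalent minimizers, so the representation they produce depends on the optimizer. Simon et al. (2023) analyzed this dependence for a linearized Barlow Twins loss (Zbontar et al., 2021). In their model, gradient flow from initialization scale $\alpha\ll1$ learns the eigenmode with eigenvalue $\gamma_j$ at time about $\log(1/\alpha)/(4\gamma_j)$. Learning stops when the $d$-dimensional embedding holds modes $1,\dots,d$. They propose kernel PCA as a model of self-supervised learning (SSL) on this basis.

It is natural to hope that the same endpoint is reached by stochastic gradient descent (SGD), at least when the learning rate $\eta$ is small and the batch size $b$ is large. We construct a class of examples, including Gaussian data and finite datasets, for which the opposite happens. Once full, the embedding behaves like a first-in, first-out queue:
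$$\{1,\dots,d\}\to\{2,\dots,d+1\}\to\{3,\dots,d+2\}\to\cdots.$$
With weight decay $\omega$, mode $n$ is exchanged for mode $n+d$ when the effective time $\eta\times[\text{step}]$ reaches
$$T_n\sim\frac{\log(1/\alpha)}{8\nu(\eta/b)\,\gamma_n\gamma_{n+d}-\omega},\tag{1}$$
where $\nu$ measures the sampling noise. The queue halts when the denominator is negative or the spectrum runs out.

Assuming positive, distinct eigenvalues, we make three contributions.

- For isotropic noise, we prove this sequence of exchanges and Equation 1, for every $d$. The limits are $\eta\to0$ and $b\to\infty$, then $\alpha\to0$ along a generic direction (Theorem 4.3). The result covers unbiased SGD, and also ordinary backpropagation of the minibatch loss if $\eta b\to\infty$.
- For isotropic noise and unbiased SGD with a large *fixed* batch and $\eta\to0$, we show that no full-rank initialization changes the endpoint, including the kernel PCA solution itself (Theorem 5.1).
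- Without isotropy, we give a lower bound on the weight decay needed for kernel PCA to be stable in the limiting dynamics of unbiased SGD (Theorem 5.2).

The first two results exclude finitely many values of the ratio $\omega b/\eta$.

### 1.1. Motivation

Simon et al. characterize the kernel PCA solutions as the minimizers of least norm. As we will see, these are also the minimizers whose Hessian has the *largest* trace. Small initialization favors small norm, while gradient noise often favors flatness. In this model the two preferences point to opposite ends of the spectrum, and their competition can be solved.

## 2. Related works

**Kernel models of SSL.** Simon et al. (2023) solve the gradient flow from aligned initialization and treat generic small initialization informally. Agrawal et al. (2023) study the same bias toward top eigenmodes. Fleissner et al. (2025) justify the linearization for wide two-layer networks under conditions at initialization. These analyses describe the descent of the loss. Our results concern a later period, in which gradient flow is at rest.

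**SGD near a manifold of minimizers.** Label noise is known to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), building on Katzenberger (1991), derive the general limiting dynamics of SGD along a manifold of minimizers. Proposition 4.1 applies their method, and we claim no novelty for the method. That theory supplies a limiting equation. Our main work is to solve the equation through a chain of saddles, starting from the point selected by small initialization.

Gatmiry et al. (2024) and Xu et al. (2026) identify the minimizers selected by noise in supervised models. Pashakhanloo and Zavatone-Veth (2026) study noise-driven motion in linear autoencoders, where the loss itself fixes the principal subspace. Matveev et al. (2025) study a conflict between norm and sharpness at large step sizes.

**Sequential feature selection.** Tracking the logarithms of small coordinates on the time scale $\log(1/\alpha)$ is an established technique for diagonal networks (Berthier, 2023; Pesme and Flammarion, 2023). Moon et al. (2026) show that sharpness-aware minimization can amplify minor features before major ones. In our setting the exchanges occur at constant loss and rank, and the coordinates are coupled by an orthogonality constraint. We control this coupling with a strict triangle inequality for their exponents.

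## 3. Preliminaries

Positive pairs $(x,x')\in\mathbb R^m\times\mathbb R^m$ are drawn from a distribution with all moments finite, such as the uniform distribution on a dataset. The vectors may be features of a kernel. The embedding is $f(x)=Wx$, with $W\in\mathbb R^{d\times m}$ and $d<m$. The loss is
$$\mathcal L(W)=\|W\Gamma W^\top-I\|^2,\qquad\Gamma=\tfrac12\mathbb E[xx'^\top+x'x^\top].$$
All matrix norms are Frobenius norms. **Throughout, the eigenvalues of $\Gamma$ satisfy $\gamma_1>\dots>\gamma_m>0$.** We work in its eigenbasis.

One step of SGD with weight decay is
$$W\leftarrow(1-\eta\omega)W-4\eta\,(W\hat\Gamma_1W^\top-I)\,W\hat\Gamma_2,\tag{2}$$
where each $\hat\Gamma$ is the empirical version of $\Gamma$ on $b$ fresh independent pairs. With a *shared* batch, $\hat\Gamma_1=\hat\Gamma_2$, and Equation 2 is backpropagation of the minibatch loss. With *split* batches, the two matrices are independent, and the gradient estimate is unbiased.

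We use the whitened variables
$$V=W\Gamma^{1/2},\qquad Z=\tfrac12\Gamma^{-1/2}(xx'^\top+x'x^\top)\Gamma^{-1/2},\qquad\xi=V(Z-I)V^\top.$$
The minimizers form the manifold $\mathcal M=\{VV^\top=I\}$. On it, $\Pi=V^\top V$ is a rank-$d$ projector which determines $f$ up to an orthogonal transformation. Write $\Pi_J$ for the projector onto a set $J$ of eigenmodes, and let
$$J_n=\{n,\dots,n+d-1\}.$$
The kernel PCA solutions, called *top spectral* by Simon et al., are those with $\Pi=\Pi_{J_1}$.

**Definition 3.1 (Isotropic noise).** The noise is *isotropic* if $Z$ and $OZO^\top$ have the same covariance for every orthogonal $O$. Equivalently,
$$\operatorname{Cov}(Z_{ij},Z_{kl})=\mu(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\mu'\delta_{ij}\delta_{kl}.\tag{3}$$

Here $\mu>0$. Otherwise $Z$ would be a random multiple of $I$ with mean $I$, whereas a symmetrized outer product is never positive definite. On $\mathcal M$ we then have $\mathbb E\xi^2=\nu I$, where
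$$\nu=\operatorname{Var}(Z_{11})+(d-1)\mu>0.$$

**Examples.** Let $x=\Gamma^{1/2}(z+\varsigma z_1)$ and $x'=\Gamma^{1/2}(z+\varsigma z_2)$, with $z,z_1,z_2$ independent standard Gaussian vectors. The noise is isotropic, with $\nu=\frac{d+1}2\big(1+(1+\varsigma^2)^2\big)$. For a finite dataset, take $x=x'=\sqrt m\,\Gamma^{1/2}u$, with $u$ ranging over a spherical 4-design. Both constructions allow any spectrum.

## 4. Solving the dynamics after the loss has vanished

### 4.1. The slow flow

After rescaling time by a factor of four, gradient flow is
$$V'=(I-VV^\top)V\Gamma.\tag{4}$$
From any full-rank $V$ it converges to a point $\Phi(V)\in\mathcal M$ (Lemma A.1). SGD first follows this flow and then moves slowly along $\mathcal M$. To describe that motion, set
$$\varepsilon=\frac{8\eta^2}b,\qquad\rho=\frac{\omega b}{8\eta}.$$
Let $\hat V(s)$ be the iterate at step $\lfloor s/\varepsilon\rfloor$, and let $\hat\Pi=\hat V^\top\hat V$.

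The **slow limit** means $\eta\to0$ and $b\to\infty$, with $\rho\ge0$ and the initialization fixed. For a shared batch, we additionally require isotropic noise and $\eta b\to\infty$.

**Proposition 4.1 (Slow flow).** *Let $V_0$ have full rank. In the slow limit, $\hat V(s)$ converges in probability, uniformly on compact subsets of $(0,\infty)$, to the solution of*
$$V'=F(V):=\Lambda V\Gamma+NV\Gamma^2-\rho V,\qquad V(0)=\Phi(V_0).\tag{5}$$
*Here $N=N(V)$ is smooth and satisfies $N+N^\top=-2\mathbb E\xi^2$, and $\Lambda=\Lambda(V)$ is the unique symmetric matrix that makes $F$ tangent to $\mathcal M$. For orthogonal $O$, we have $F(OV)=OF(V)$. If the noise is isotropic, then $N=-\nu I$, and*
$$V'=(\Lambda V-VH)\Gamma,\qquad H=\operatorname{diag}(h_k),\qquad h_k=\nu\gamma_k+\rho/\gamma_k.\tag{6}$$

The proof is in Appendix A. By equivariance, $\Pi(s)$ follows a smooth flow on the Grassmannian, whose vector field we also call $F$.

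Equation 6 has the Lyapunov function $\Psi=\operatorname{tr}(\Pi H)$. Tangency makes $FV^\top$ antisymmetric, so $\operatorname{tr}(FV^\top\Lambda)=0$ and
$$\Psi'=-2\|(VH-\Lambda V)\Gamma^{1/2}\|^2\le-2\gamma_m\|\Pi H(I-\Pi)\|^2.\tag{7}$$
On $\mathcal M$, direct differentiation gives $\operatorname{tr}\nabla_W^2\mathcal L=4(d+1)\operatorname{tr}(\Pi\Gamma)$, while $\|W\|^2=\operatorname{tr}(\Pi\Gamma^{-1})$. Thus $\Psi$ is a weighted sum of sharpness and norm. Kernel PCA maximizes the first and minimizes the second.

### 4.2. Exact solutions for rows with disjoint supports

**Proposition 4.2 (Decoupled rows).** *If the rows of $V(0)\in\mathcal M$ have disjoint supports, then Equation 6 is solved by*
$$V_{jk}(s)=V_{jk}(0)\,e^{\gamma_k(a_j(s)-h_ks)},\tag{8}$$
*where $a_j(s)$ is the unique number giving row $j$ unit norm. If a row is supported on two modes $j$ and $k$, the ratio $e$ of its $k$th entry to its $j$th entry obeys*
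$$e'=\gamma_j\gamma_k(h_j-h_k)\,\frac{1+e^2}{\gamma_j+\gamma_ke^2}\,e.\tag{9}$$

*Proof.* Equation 8 defines a curve in $\mathcal M$ that satisfies Equation 6 with $\Lambda=\operatorname{diag}(a_j')$. For a row with two modes, differentiating its norm gives
$$a'=\frac{\gamma_jh_j+\gamma_kh_ke^2}{\gamma_j+\gamma_ke^2}.$$
Substitute this into $e'/e=\gamma_k(a'-h_k)-\gamma_j(a'-h_j)$. ∎

Equation 9 describes one exchange: the row turns from mode $j$ to mode $k$ exactly when $h_j>h_k$.

### 4.3. Generic small initialization

Call $\rho$ *nonresonant* if $\rho\ne\nu\gamma_j\gamma_k$ for all $j\ne k$. This says that the $h_k$ are distinct, and it holds for $\rho=0$.

Let $n_*$ be the first $n\le m-d$ with $\nu\gamma_n\gamma_{n+d}<\rho$. If there is none, let $n_*=m-d+1$. Define
$$\sigma_0=0,\qquad\sigma_n=\frac1{\nu\gamma_n\gamma_{n+d}-\rho}\quad(1\le n<n_*),\qquad\sigma_{n_*}=\infty.$$

**Theorem 4.3 (Stepwise forgetting).** *Let the noise be isotropic and $\rho$ nonresonant. Initialize at $W_0=\alpha\tilde W$, and put $L=\log(1/\alpha)$. For almost every $\tilde W$ and every $\delta>0$, there are $K,\alpha_0>0$ such that, for $\alpha<\alpha_0$ and $1\le n\le n_*$, the slow flow satisfies*
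$$\|\Pi(s)-\Pi_{J_n}\|\le\delta\qquad\text{whenever}\qquad\sigma_{n-1}L+K\le s\le\sigma_nL-K.$$
*For each such $\alpha$ and $s$, SGD therefore satisfies $\Pr(\|\hat\Pi(s)-\Pi_{J_n}\|>2\delta)\to0$ in the slow limit.*

The plateaus have length of order $L$, and each exchange takes bounded slow time. Converting $\sigma_nL$ to effective time gives Equation 1.

The proof is in Appendix B, but Proposition 4.2 suggests the answer. Ignoring interactions between rows, gradient flow produces entries of size $\alpha e^{\gamma_ka}$. By slow time $s=\sigma L$, these have become
$$e^{\gamma_k(a-Lq_k(\sigma))},\qquad q_k(\sigma):=\frac1{\gamma_k}+\sigma h_k.\tag{10}$$
We may regard $q_k$ as the cost of holding mode $k$. The theorem says that the embedding holds the $d$ cheapest modes. For $j<k$,
$$q_j-q_k=(\gamma_j-\gamma_k)\Big(\nu\sigma-\frac{1+\rho\sigma}{\gamma_j\gamma_k}\Big).\tag{11}$$
Hence the cheapest modes form $J_n$ when $\sigma_{n-1}<\sigma<\sigma_n$. Letting $\sigma\to\infty$ shows that $J_{n_*}$ indexes the $d$ smallest $h_k$.

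The difficulty is that the rows do interact. Entries of very different polynomial sizes in $\alpha$ seed later exchanges, and we must show that none is cancelled or overwhelmed during an earlier one.

## 5. Fixed batch size and general data

### 5.1. No initialization changes the endpoint

Theorem 4.3 takes the batch size to infinity before shrinking the initialization. One might hope to recover kernel PCA by fixing the batch size and making the initialization smaller still. This fails.

**Theorem 5.1 (Endpoint at fixed batch size).** *Use split batches, with isotropic noise and fixed nonresonant $\rho$. For every $\delta>0$ there is $b_0$ with the following property. For each $b\ge b_0$ there is $S<\infty$ such that, for every full-rank $W_0$ and every $s\ge S$,*
$$\limsup_{\eta\to0}\ \Pr\big(\|\hat\Pi(s)-\Pi_{J_{n_*}}\|\ge\delta\big)\le\delta.$$

The proof is in Appendix A.3. Neither $b_0$ nor $S$ depends on $W_0$, which may be exactly top spectral.

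### 5.2. A lower bound on weight decay without isotropy

For arbitrary data and $j\le d$, let $\nu_j=\sum_{l\le d}\operatorname{Var}(Z_{jl})$. Define
$$\rho_0=\frac{\sum_{j\le d}(1-\gamma_{d+1}/\gamma_j)\,\nu_j\gamma_j\gamma_{d+1}}{\sum_{j\le d}(1-\gamma_{d+1}/\gamma_j)}.$$
If $d\ge2$, the leading $d\times d$ block of $Z$ never equals its mean $I$, so $\rho_0>0$.

**Theorem 5.2 (Instability of kernel PCA).** *Use split batches, with no isotropy assumption, and suppose $\rho<\rho_0$. There is $r>0$ such that, for almost every $W_0$, the slow flow satisfies*
$$\limsup_{s\to\infty}\|\Pi(s)-\Pi_{J_1}\|\ge r.$$

*Proof.* Write $V=[U,v_{d+1},\dots,v_m]$, and use the coordinates $e_k=U^{-1}v_k$ near $\Pi_{J_1}$. Equation 5 gives
$$e_k'=U^{-1}(\gamma_k\Lambda+\gamma_k^2N-\rho I-\Omega)U\,e_k,\qquad\Omega=U'U^{-1}.$$
So $e=0$ is an equilibrium, and its linearization has one block for each $k$.

Evaluate these blocks at $V=[I,0]$, and let $\Gamma_d=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Tangency makes $\Omega=\Lambda\Gamma_d+N\Gamma_d^2-\rho I$ antisymmetric. Since $N_{jj}=-\nu_j$, its vanishing diagonal gives $\Lambda_{jj}=\nu_j\gamma_j+\rho/\gamma_j$. Block $k$ therefore has trace
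$$\sum_{j\le d}(\gamma_j-\gamma_k)(\nu_j\gamma_k-\rho/\gamma_j).$$
This is positive for $k=d+1$ when $\rho<\rho_0$, so some eigenvalue has positive real part.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay in a small ball about $\Pi_{J_1}$ lie in a submanifold of positive codimension. Taking its preimages at integer times shows that the orbits which eventually stay in this ball form a null set. Their preimage under the submersion $W_0\mapsto\Pi(0)$ is also null (Lemma A.1). ∎

### 5.3. Implications

The following consequences hold in the setting of Theorem 4.3.

**A sharp threshold.** Kernel PCA is the endpoint when
$$\omega>8\nu\,\frac\eta b\,\gamma_1\gamma_{d+1},$$
and it is not the endpoint when the inequality is reversed. Every block of $d$ consecutive eigenmodes is the endpoint for some range of weight decay.

**Complete forgetting.** If $\omega=0$ and $m\ge2d$, all of the top $d$ modes are gone after $d$ exchanges. In the Gaussian example, the limiting embedding is then independent of the kernel PCA embedding.

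**Small initialization buys no relative lifetime.** At $\omega=0$, the ratio of $T_1$ to the time needed to learn mode $d$ is asymptotically $b\gamma_d/(2\nu\eta\gamma_1\gamma_{d+1})$. This does not depend on $\alpha$.

**The later steps are invisible to the usual diagnostics.** Along the slow flow, the loss is zero and the embedding cross-correlation is $I$. In the Gaussian example, even the joint law of $(f(x),f(x'))$ is constant.

## 6. Conclusions

For linearized Barlow Twins with isotropic noise, in the limits above, the $d$ steps found by Simon et al. begin a longer sequence. The first $d$ steps fill the embedding. Unless weight decay is large enough, further steps move it down the spectrum, with kernel PCA as the first full-rank plateau.

Our results are asymptotic at fixed $d$ and $m$, and we have run no experiments. They concern fixed features, a positive simple spectrum, and the simplified loss without batch normalization. We determine the order of the exchanges only when the large-batch limit precedes the small-initialization limit. Without isotropy, we prove instability but do not identify the long-run behavior. Whether deep networks show similar exchanges is open, and could be tested by comparing embedding subspaces across late checkpoints.

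## Appendix A. Proofs of the stochastic limits

Write $E=VV^\top-I$ and $G=V\Gamma V^\top$. Positive constants $c$ and $C$ may change from line to line.

### A.1. The limit map

**Lemma A.1.** *The map $\Phi$ is a smooth submersion from the full-rank matrices onto $\mathcal M$. It satisfies $\Phi(OV)=O\Phi(V)$ and $D\Phi(V)[EV\Gamma]=0$.*

*Proof.* Under Equation 4, $E'=-EG-GE$, and $\gamma_mVV^\top\preceq G\preceq\gamma_1VV^\top$. Each eigenvalue $u$ of $VV^\top$ therefore obeys
$$u'=2\theta(t)\,u(1-u),\qquad\theta(t)\in[\gamma_m,\gamma_1].\tag{12}$$
Thus $E\to0$ exponentially, and $V$ converges.

The compact manifold $\mathcal M$ consists of equilibria, and the linearized flow contracts its normal directions. Near such a manifold the limit map of a smooth flow is smooth (Falconer, 1983). It is the identity on $\mathcal M$, so it is a submersion nearby. Composing with finite-time flow maps extends both properties to all full-rank matrices. The two identities follow from equivariance of the flow and constancy of $\Phi$ along it. ∎

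**Lemma A.2.** *Let $V\in\mathcal M$, let $M$ be symmetric, and put $Y_M(t)=e^{-tG}Me^{-tG}$. Then $D\Phi(V)[MV\Gamma]=0$, and for some symmetric $A$,*
$$\tfrac12D^2\Phi(V)[MV\Gamma,MV\Gamma]=AV\Gamma+\Big(\int_0^\infty Y_M'Y_M\,dt\Big)V\Gamma^2.$$

*Proof.* Take $M$ small and run Equation 4 from $V+MV\Gamma$. Then $E(0)=MG+GM+O(\|M\|^2)$ and $G(t)=G+O(\|M\|)$. The equation for $E$ gives
$$-E(t)=Y_M'(t)+O(\|M\|^2e^{-ct}).$$
Set $\tilde Y(t)=M-\int_0^tE$. This is symmetric, and $\tilde Y=Y_M+O(\|M\|^2)$ uniformly in time.

Column $k$ starts at $(I+\gamma_kM)v_k$ and solves $v'=-\gamma_kE(t)v$. Iterating the integral equation twice, its limit is
$$\Big(I+\gamma_k\tilde Y(\infty)+\gamma_k^2\int_0^\infty\tilde Y'\tilde Y\,dt+O(\|M\|^3)\Big)v_k.$$
Since $\tilde Y(\infty)=O(\|M\|^2)$, both claims follow by comparing orders. ∎

### A.2. Proof of Proposition 4.1

**The vector field.** On $\mathcal M$, define
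$$F(V)=\mathbb E\,D^2\Phi(V)[\xi V\Gamma,\xi V\Gamma]-\rho\,D\Phi(V)[V].$$
This is smooth and equivariant. It is tangent to $\mathcal M$, because the curve $u\mapsto\Phi(V+u\xi V\Gamma)$ has zero initial velocity and hence tangent initial acceleration.

The map $D\Phi(V)$ is a projection onto the tangent space. By Lemma A.2 and a dimension count, its kernel is $\{AV\Gamma:A=A^\top\}$. Thus $F$ has the form in Equation 5, with
$$N=2\,\mathbb E\int_0^\infty Y_\xi'Y_\xi\,dt.$$
Integrating $(Y_\xi^2)'$ gives $N+N^\top=-2\mathbb E\xi^2$. Tangency prescribes $\Lambda G+G\Lambda$, which determines $\Lambda$ because $G\succ0$.

For isotropic noise, the covariance of $\xi$ is invariant under orthogonal conjugation. So $N$ commutes with every orthogonal matrix that commutes with $G$. In particular, it is diagonal in an eigenbasis of $G$. It is therefore symmetric, and equals $-\nu I$.

**One step.** Let $\Delta_1,\Delta_2$ be the batch averages of $Z-I$, and put $\hat\xi=V\Delta_1V^\top$. The averages are $O(b^{-1/2})$ in every $L^p$. The increment of $V$ is $-4\eta EV\Gamma+\zeta$, where
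$$\zeta=-4\eta\,(\hat\xi V+EV\Delta_2+\hat\xi V\Delta_2)\Gamma-\varepsilon\rho V.\tag{13}$$
With split batches, the expression in parentheses has mean zero. With a shared batch, Equation 3 shows that its mean is
$$b^{-1}\big((\mu+\mu')VV^\top+\mu\operatorname{tr}(VV^\top)I\big)V.\tag{14}$$

**Reaching $\mathcal M$.** On bounded sets, the increment has conditional mean $-4\eta EV\Gamma+o(\eta)$ and conditional variance $O(\eta^2)$. Doob's and Gronwall's inequalities show that SGD follows gradient flow in probability for $T/\eta$ steps, for each fixed $T$. Letting $T\to\infty$ slowly enough, it comes within $o(1)$ of $\Phi(V_0)$ in slow time $o(1)$. We restart the step count $i$ there.

**Staying near $\mathcal M$.** Stop at the first step $i_*$ with $\|E_i\|>1/2$. Before this step, $E_{i+1}=\tilde E_i+\zeta_i'$, where $\tilde E_i$ results from the increment $-4\eta EV\Gamma$ alone and satisfies $\|\tilde E_i\|\le(1-c\eta)\|E_i\|$.

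Conditionally on the past, $\zeta_i'$ is $O(\eta/\sqrt b)$ in $L^4$. Its mean is $O(\eta^2/b)$ for split batches and $O(\eta/b)$ for a shared batch. Both are $O(\eta\sqrt{\eta/b})$, using $\eta b\ge1$ in the second case. Expanding the fourth power and applying Young's inequality gives
$$\mathbb E\big[\|E_{i+1}\|^4\mid V_i\big]\le(1-c\eta)\|E_i\|^4+C\eta(\eta/b)^2.$$
Over $S/\varepsilon$ steps, the last terms sum to $O(\eta/b)$. The supermartingale maximal inequality then gives $\sup_{i\le S/\varepsilon}\|E_i\|\to0$ in probability. Iterating the bound also gives
$$\mathbb E\big[\|E_i\|^p;\,i<i_*\big]\le C\big(e^{-c\eta i}+(\eta/b)^{p/2}\big),\qquad p=1,2.\tag{15}$$

**Motion along $\mathcal M$.** Modify $\Phi$ outside a neighborhood of $\{\|E\|\le1/2\}$ so that it is globally smooth with compact support. Taylor expand $\Phi(V_{i+1})-\Phi(V_i)$ to second order.

By Lemma A.1, the term $-4\eta EV\Gamma$ has no first-order effect. By Lemma A.2, $\|D\Phi(V)[MV\Gamma]\|\le C\|E\|\|M\|$ for symmetric $M$. Equations 13 and 14 now show that the first-order term has conditional variance $O(\varepsilon(\|E\|^2+1/b))$. Its conditional mean is $-\varepsilon\rho D\Phi[V]$, plus $O(\eta\|E\|/b)$ for a shared batch.

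In the second-order term, $-4\eta\hat\xi V\Gamma$ contributes $\varepsilon\,\mathbb E D^2\Phi[\xi V\Gamma,\xi V\Gamma]$. Its cross term with $-4\eta EV\Gamma$ has mean zero. Cauchy–Schwarz bounds the other terms by $C\eta^2\|E\|^2+C\varepsilon(\|E\|+b^{-1/2})$. The cubic remainder has mean $O(\eta^3(\|E\|^3+b^{-3/2}))$.

Altogether, the increment of $\Phi(V_i)$ has conditional mean $\varepsilon F(\Phi(V_i))+O(\beta_i)$ and conditional variance $O(\beta_i)$, where
$$\beta_i=\eta^2\|E_i\|^2+\varepsilon(\|E_i\|+b^{-1/2})+\mathbf 1_{\rm shared}\,\eta\|E_i\|/b.$$
By Equation 15,
$$\mathbb E\sum_{i<\min(i_*,S/\varepsilon)}\beta_i=O\big(\eta+b^{-1/2}+\mathbf 1_{\rm shared}(\eta b)^{-1/2}\big)\longrightarrow0.$$
Doob's and Gronwall's inequalities give uniform convergence of $\Phi(V_i)$ to the slow flow. Finally, $\|V_i-\Phi(V_i)\|\le C\|E_i\|$. ∎

### A.3. Proof of Theorem 5.1

**The diffusion limit.** With split batches, the arguments for reaching and staying near $\mathcal M$ also apply at fixed $b$. For a smooth function $\varphi$ on the Grassmannian, let $\psi(V)=\varphi(\Phi(V)^\top\Phi(V))$. The same Taylor expansion shows that the increment of $\psi$ has conditional mean $\varepsilon\mathcal G_b\varphi+O(\varepsilon(\|E\|+\eta))$, where
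$$\mathcal G_b=F\cdot\nabla+b^{-1}\mathcal A,\qquad\mathcal A\varphi=\mathbb E\,D^2\psi[\xi V\Delta\Gamma,\xi V\Delta\Gamma].$$
Here $\Delta$ is a copy of $Z-I$ independent of $\xi$. There is no cross term between $\hat\xi V$ and $\hat\xi V\Delta_2$, because $\Delta_2$ is independent and centered. By equivariance, $\mathcal A$ is an operator on the Grassmannian.

The operator $\mathcal A$ is elliptic. By Equation 3, $\xi V\Delta(I-\Pi)$ has covariance $\mu\nu$ times the identity on $\{X:XV^\top=0\}$, and it is uncorrelated with $\xi V\Delta\Pi$. This space has the dimension of the Grassmannian, so it suffices to show that no nonzero $X$ in it makes $D\Phi[X\Gamma]$ an infinitesimal rotation. Suppose that $D\Phi[X\Gamma]=(X+AV)\Gamma=\Omega V$, with $A$ symmetric and $\Omega$ antisymmetric. Then
$$\|(X+AV)\Gamma^{1/2}\|^2=\operatorname{tr}(\Omega A)=0,$$
and multiplying $X+AV=0$ by $I-\Pi$ gives $X=0$.

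The conditional drift and covariance per unit slow time thus converge to those of a well-posed martingale problem. The increments have fourth moments $O(\eta^4)=o(\varepsilon)$. By the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1), $\hat\Pi(s)$ converges in law, for $s>0$, to the diffusion generated by $\mathcal G_b$.

An elliptic diffusion on a compact connected manifold converges in total variation to its unique invariant law, uniformly in the starting point. Call this law $\pi_b$. It remains to show that $\pi_b$ concentrates at $\Pi_{J_{n_*}}$ as $b\to\infty$.

**Concentration near equilibria.** Let $D(\Pi)$ be the distance to the nearest coordinate projector of rank $d$. We have
$$2\|\Pi H(I-\Pi)\|^2=\sum_{j,k}(h_j-h_k)^2\Pi_{jk}^2,\qquad\Pi_{jj}(1-\Pi_{jj})=\sum_{k\ne j}\Pi_{jk}^2.$$
The $h_k$ are distinct, so Equation 7 gives $F\cdot\nabla\Psi\le-cD^2$. From $\int\mathcal G_b\Psi\,d\pi_b=0$ we obtain
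$$\int D^2\,d\pi_b\le C/b.\tag{16}$$

**Excluding the other equilibria.** Let $J\ne J_{n_*}$, and choose $j\in J$ and $k\notin J$ with $r:=\gamma_k(h_j-h_k)>0$. In the chart of Appendix B, Lemma B.2 gives $F\cdot\nabla e_{jk}=re_{jk}+O(\|e\|^2)$. Let $a>0$ be the coefficient of $\partial^2/\partial e_{jk}^2$ in $\mathcal A$ at $e=0$. Define
$$g(u)=-\frac1{1+\kappa u^2},\qquad\kappa=\frac r{3a}.$$
Then
$$Q(u):=ru\,g'(u)+a\,g''(u)=\frac{2\kappa(a+r\kappa u^4)}{(1+\kappa u^2)^3}>0.$$

Apply $\mathcal G_b$ to $\chi(e)\,g(\sqrt b\,e_{jk})$, where $\chi$ is a cutoff equal to one on a small ball $\mathcal B$ about $e=0$. On $\mathcal B$, the result is
$$Q(\sqrt b\,e_{jk})+O(\sqrt b\,\|e\|^2+\|e\|+b^{-1/2}).$$
On the rest of the support it is $O(\sqrt b)$, and that region has mass $O(1/b)$. Invariance and Equation 16 give
$$\int_{\mathcal B}Q(\sqrt b\,e_{jk})\,d\pi_b=O(b^{-1/2}).$$
For each $K$, the part of $\mathcal B$ with $\sqrt b\,|e_{jk}|\le K$ therefore has vanishing mass. The remaining part has mass at most $C/K^2$ by Equation 16. Hence $\pi_b(\mathcal B)\to0$. Together with Equation 16, this proves the theorem. ∎

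## Appendix B. Proof of the trajectory from generic small initialization

For a set $J$ of $d$ modes, let $V_J$ contain the corresponding columns of $V$. When it is invertible, we use the coordinates
$$e=V_J^{-1}V_{J^c}=(e_{jk})_{j\in J,\,k\notin J}.$$
We call this *chart $J$*. Its origin is $\Pi_J$.

Assume that the first $d$ columns of $\tilde W\Gamma^{1/2}$ are independent. Let $R$ be the triangular factor in the QR factorization of $\tilde W\Gamma^{1/2}$, with $R_{jj}>0$, and assume that $R_{jk}\ne0$ for $j\le d<k$. These conditions hold for almost every $\tilde W$. All constants below are independent of $\alpha$.

### B.1. The endpoint of gradient flow

Simon et al. obtain the following powers of $\alpha$ from an approximate equation. We need them for the exact flow, with a small *relative* error in every entry.

**Lemma B.1.** *In chart $J_1$, the point $\Phi(\alpha\tilde W\Gamma^{1/2})$ has coordinates*
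$$e_{jk}=\big(R_{jk}R_{jj}^{-\gamma_k/\gamma_j}+o(1)\big)\,\alpha^{1-\gamma_k/\gamma_j}.$$

*Proof.* Write the solution of Equation 4 as $V=UX$, with $U$ orthogonal and $X=(x_{jk})$ upper triangular with positive diagonal. Then
$$X'=MX\Gamma+\Omega X,\qquad M=I-XX^\top,\qquad\Omega^\top=-\Omega.$$
Let $X_d$ be the leading square block, and put $B=X_d\Gamma_dX_d^{-1}$. Both $B$ and $X_d'X_d^{-1}=MB+\Omega$ are upper triangular, and $B_{jj}=\gamma_j$. Hence
$$\Omega_{ij}=-\sum_{l\le j}M_{il}B_{lj}\qquad(i>j).\tag{17}$$

Define $a_j$ by $a_j(0)=0$ and $a_j'=1-p_j^2$, where $p_j=\alpha R_{jj}e^{\gamma_ja_j}$. Then $p_j^2$ is a logistic curve, so $0\le a_j\le t$ and $a_j=\min(t,L/\gamma_j)+O(1)$. For $k\ge j$, put
$$u_{jk}=\alpha e^{\gamma_ka_j},\qquad y_{jk}=x_{jk}/u_{jk}.$$
The following bounds hold uniformly in time.

1. $u_{jj}=O(1)$, and $u_{jk}=O(\alpha^c)$ for $k>j$.
2. $u_{jk}$ is nonincreasing in $k$, and $u_{lk}=O(u_{jk})$ for $l<j$.
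3. For $l<j\le i\le d$ and fixed $\kappa>0$, we have $u_{ii}e^{-\kappa(a_j-a_l)}=O(\alpha^c)$.

For the third, split time at $\frac L2(\gamma_l^{-1}+\gamma_j^{-1})$. Before this time $u_{ii}\le\alpha^c$, and after it $a_j-a_l\ge cL$. In particular, for $j<i<k$ with $i\le d$,
$$u_{ji}u_{ik}=u_{jk}\,u_{ii}\,e^{-(\gamma_i-\gamma_k)(a_i-a_j)}=O(\alpha^cu_{jk}).\tag{18}$$

Let $t_1=2L/\gamma_d+2L/\gamma_m$. Work on the maximal initial interval in $[0,t_1]$ on which $|y_{jk}|\le|R_{jk}|+1$ and $y_{jj}\ge R_{jj}/2$. By bound 2, $X_d$ is a bounded unit triangular matrix times a diagonal matrix, so $B=O(1)$. For $j<i$, the three bounds and Equation 17 give $M_{ij},\Omega_{ij}=O(u_{ii}u_{ji})$, and also
$$M_{ij}=-x_{ii}x_{ji}+O(\alpha^cu_{ji}),\qquad\Omega_{ij}=-\gamma_jM_{ij}+O(\alpha^cu_{ji}).$$

Row $i\ne j$ contributes $(\gamma_kM_{ji}+\Omega_{ji})x_{ik}$ to $x_{jk}'$. This vanishes for $i>k$. It is $O(\alpha^cu_{jk})$ for $i<j$ by bounds 1 and 2, and for $j<i<k$ by Equation 18. For $i=k$ it equals $-(\gamma_j+\gamma_k)x_{kk}^2x_{jk}+O(\alpha^cu_{jk})$. Since $M_{jj}=1-x_{jj}^2+O(\alpha^c)$, we obtain
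$$y_{jk}'=\gamma_kp_j^2\Big(1-\frac{y_{jj}^2}{R_{jj}^2}\Big)y_{jk}-\mathbf 1_{j<k\le d}\,(\gamma_j+\gamma_k)x_{kk}^2y_{jk}+O(\alpha^c).$$

For $k=j$, the first term points toward $R_{jj}$, so $y_{jj}=R_{jj}+O(L\alpha^c)$. It follows that $|y_{jk}|\le|R_{jk}|+O(L^2\alpha^c)$ for all $k$, and that $y_{jk}=R_{jk}+O(L^2\alpha^c)$ for $k>d$. For small $\alpha$, the maximal interval is therefore all of $[0,t_1]$.

At time $t_1$ we have $p_j\to1$ and $X_d\to I$. Back substitution in $X_de=X_{J_1^c}$, using Equation 18, gives $e_{jk}=(R_{jk}+o(1))u_{jk}$. This is the claimed expression.

Finally, $M=o(1)$ already at time $2L/\gamma_d$. By Equation 12 it then decays at rate at least $\gamma_m$. The displacement of $V$ after $t_1$ is thus $O(\alpha^2)$, which is negligible because $u_{jk}\ge\alpha$. ∎

### B.2. Entries interact along paths

Regard the coordinates of chart $J$ as edges of the complete bipartite graph between $J$ and $J^c$.

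**Lemma B.2.** *On bounded subsets of chart $J$, Equation 6 has the form*
$$e_{jk}'=r_{jk}(e)\,e_{jk}+O\Big(\sum_P\prod_{(i,l)\in P}|e_{il}|\Big),$$
*where $P$ ranges over simple paths from $j$ to $k$ of length at least three. The function $r_{jk}$ is smooth. On the $e_{jk}$ axis it is the coefficient of $e$ in Equation 9, and in particular $r_{jk}(0)=\gamma_k(h_j-h_k)$.*

*Proof.* The component $e_{jk}'$ is a smooth function of $e$. Write it as $r_{jk}(e)e_{jk}+g(e)$, where $g$ is its value with $e_{jk}$ set to zero.

Equation 6 commutes with changing the sign of any column of $V$. Suppose that the nonzero edges other than $(j,k)$ do not connect $j$ to $k$. With $e_{jk}=0$, changing all signs in the component of $j$ fixes $e$ and reverses $e_{jk}'$. Hence $g(e)=0$.

For a set $A$ of edges other than $(j,k)$, let $e^A$ retain only the entries in $A$. Inclusion–exclusion gives
$$g(e)=\sum_A\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g(e^{A'}).$$
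The inner sum is a mixed finite difference, so it is $O(\prod_{(i,l)\in A}|e_{il}|)$. It vanishes unless $A$ contains a path from $j$ to $k$. This proves the bound. The value on the axis follows from Proposition 4.2. ∎

In particular, $\Pi_{J_{n_*}}$ is a hyperbolic sink.

### B.3. A triangle inequality for exponents

Fix $n<n_*$, and let $I_n=[\sigma_{n-1},\sigma_n]$. In chart $J_n$, call $(n,n+d)$ the *incoming* edge. If $n\ge2$, call $(n+d-1,n-1)$ the *outgoing* edge.

By Equation 11, $q_k\ge q_j$ on $I_n$ for all $j\in J_n$ and $k\notin J_n$. Equality holds only for the incoming edge at $\sigma_n$ and the outgoing edge at $\sigma_{n-1}$.

Let $\kappa>0$ be less than half the smallest eigenvalue gap. Define weights as follows.

- For $k\ge n+d$, let $g_k=\gamma_k$.
- For $k\le n-2$, let $g_k=\gamma_{n+d}-\kappa$.
- If $n\ge2$, let $g_{n-1}(\sigma)$ be affine, with value $\gamma_{n+d}+\kappa$ at $\sigma_{n-1}$ and $\gamma_{n+d}-\kappa$ at $\sigma_n$.

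Set $D_{jk}=g_k(q_k-q_j)$. For modes not yet learned, $\alpha^{D_{jk}}$ will be the size of $e_{jk}$. For forgotten modes it will be an upper bound.

**Lemma B.3.** *For small enough $\kappa$, there is $c_0>0$ such that, on a neighborhood of $I_n$, every simple path $P$ from $j$ to $k$ of length at least three satisfies*
$$\sum_{(i,l)\in P}D_{il}\ge D_{jk}+c_0.$$

*Proof.* Longer paths can be shortened by repeatedly replacing three edges with one. By this and compactness, it suffices to prove strict positivity on $I_n$ of
$$\Theta:=D_{jl}+D_{il}+D_{ik}-D_{jk}=2g_l(q_l-q_i)+(g_l-g_k)(q_i-q_j),$$
for $i\ne j$ and $l\ne k$.

First put $\kappa=0$, so that all weights are at most $\gamma_{n+d}$. There are three cases.

*Case $q_i\le q_j$.* Here $\Theta=D_{jl}+D_{il}+g_k(q_j-q_i)$. All three terms are nonnegative, and the first two cannot both vanish.

*Case $q_i>q_j$ and $l>n+d$.* Consider the convex function
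$$p(\gamma)=2(1+\rho\sigma+\nu\sigma\gamma^2)-\gamma(q_i+q_j).$$
At each eigenvalue, $p(\gamma_a)=\gamma_a(2q_a-q_i-q_j)$. Thus $p(\gamma_j)<0$, while $p(\gamma_{n+d})\ge\gamma_{n+d}(q_i-q_j)>0$. Since $\gamma_l<\gamma_{n+d}<\gamma_j$, convexity gives $p(\gamma_l)>p(\gamma_{n+d})$. Hence $\Theta=p(\gamma_l)-g_k(q_i-q_j)>0$.

*Case $q_i>q_j$ and $l\le n+d$.* Now $g_l\ge g_k$, so $\Theta\ge2g_l(q_l-q_i)$. This is positive except for the incoming edge $(i,l)$ at $\sigma_n$ and the outgoing edge at $\sigma_{n-1}$.

At either exception, $q_i=q_l>q_j$. Choose a neighborhood of that endpoint in $I_n$, independent of $\kappa$ and not reaching the midpoint, on which $q_i>q_j$. For $\kappa>0$, the weight $g_l$ is strictly the largest there, so $\Theta>0$. Away from these exceptions, the value of $\Theta$ at $\kappa=0$ is bounded below by a positive constant. Positivity therefore persists for small $\kappa$. ∎

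We fix one $\kappa$ that works for every $n<n_*$.

### B.4. Proof of Theorem 4.3

If $n_*=1$, Lemma B.1 starts the slow flow within $o(1)$ of the sink, and we are done. Otherwise, for $n<n_*$, set
$$w_{jk}(s)=e^{-LD_{jk}(s/L)}.$$
We prove the following statement by induction.

> **(H$_n$)** At some time $s_{n-1}=\sigma_{n-1}L+O(1)$, the coordinates in chart $J_n$ satisfy $|e_{jk}|\le Cw_{jk}$. They also satisfy $|e_{jk}|\ge cw_{jk}$ for $k\ge n+d$. If $n\ge2$, then $|e_{\rm out}|=1$.

Lemma B.1 gives (H$_1$) with $s_0=0$, since $D_{jk}(0)=1-\gamma_k/\gamma_j$. When $n=1$, statements about the outgoing edge below are omitted.

**The plateau.** Assume (H$_n$), and fix a small $\theta>0$. Follow the flow until the first time $s_n$ at which one of the following occurs:

1. $|e_{\rm in}|=1$;
2. $s=(\sigma_n+\theta)L$;
3. $|e_{\rm out}|=2$;
4. $|e_{jk}|=e^{\theta L}w_{jk}$ for some edge.

Until then, all edges other than the incoming and outgoing ones are $O(e^{-cL})$, because their exponents are bounded away from zero. So the trajectory stays in a bounded part of the chart. Paths have fewer than $m$ edges, so for small $\theta$, Lemmas B.2 and B.3 give
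$$e_{jk}'=r_{jk}(e)e_{jk}+O(e^{-c_0L/2}w_{jk}).\tag{19}$$
The error is also $O(e^{-cL})$ in absolute terms, since $w_{jk}\le e^{C\theta L}$.

Before the midpoint $(\sigma_{n-1}+\sigma_n)L/2$, the incoming entry is exponentially small. The trajectory is then exponentially close to the outgoing axis. Since $h_{n-1}>h_{n+d-1}$, Equation 9 gives $r_{\rm out}(e)\le-c$.

After the midpoint, the outgoing entry is exponentially small. Since $h_n>h_{n+d}$, we likewise have $r_{\rm in}(e)\ge c$. Consequently,
$$|e_{\rm out}(s)|\le e^{-c(s-s_{n-1})}+O(e^{-cL}),\qquad\int_{s_{n-1}}^{s_n}|e_{\rm in}|\,ds=O(1).\tag{20}$$
This excludes event 3. It also gives $\int|r_{jk}(e)-r_{jk}(0)|\,ds=O(1)$ for every edge.

For $k\ge n+d$, we have exactly $(\log w_{jk})'=r_{jk}(0)$. For $k<n$, we have $h_k>h_j$, $g_k'\le0$ and $g_k<\gamma_k$. On $I_n$, these imply
$$\frac{dD_{jk}}{d\sigma}\le g_k(h_k-h_j)<\gamma_k(h_k-h_j).$$
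So for these edges, $(\log w_{jk})'>r_{jk}(0)$ on a neighborhood of $I_n$.

Apply variation of constants to $e_{jk}/w_{jk}$ using Equation 19. Throughout $[s_{n-1},s_n]$, we obtain
$$|e_{jk}|\le Cw_{jk}\quad\text{for all }k,\qquad|e_{jk}|\ge cw_{jk}\quad\text{for }k\ge n+d.\tag{21}$$
This excludes event 4. It also shows that $|e_{\rm in}|$ is comparable to
$$w_{\rm in}(s)=\exp\big(r_{\rm in}(0)(s-\sigma_nL)\big).$$
Event 1 must therefore occur before event 2, at a time $s_n=\sigma_nL+O(1)$. Equations 20 and 21 give
$$\|e(s)\|\le C\big(e^{-c(s-s_{n-1})}+e^{-c(s_n-s)}+e^{-cL}\big),$$
which is the assertion of the theorem for plateau $n$.

**The exchange.** At time $s_n$, pivot on $e_{\rm in}=\pm1$ to pass to chart $J_{n+1}$. For $j\in J_n\setminus\{n\}$ and $k\notin J_n\cup\{n+d\}$, the new coordinates satisfy
$$|\tilde e_{n+d,n}|=1,\qquad|\tilde e_{n+d,k}|=|e_{nk}|,\qquad|\tilde e_{jn}|=|e_{j,n+d}|,\qquad\tilde e_{jk}=e_{jk}-\frac{e_{j,n+d}\,e_{nk}}{e_{\rm in}}.$$
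The last correction has the size of the product along the path $j,\,n+d,\,n,\,k$. By Lemma B.3 it is $O(e^{-c_0L}w_{jk})$, so it cannot cancel an entry with $k>n+d$.

At $\sigma_n$ we have $q_n=q_{n+d}$. Equation 21 therefore gives the required two-sided bounds in the new chart for all $k>n+d$. For the forgotten modes $k\le n$, it gives upper bounds with weights at least $\gamma_{n+d}-\kappa$. If $n+1<n_*$, the weights required for these modes in (H$_{n+1}$) are at most $\gamma_{n+d+1}+\kappa$, which is smaller. Thus (H$_{n+1}$) holds.

**The final plateau.** If $n+1=n_*$, all new coordinates except $\tilde e_{n+d,n}=\pm1$ are exponentially small. By Equation 9, the two points $\pm1$ on this axis flow to the hyperbolic sink $\Pi_{J_{n_*}}$. Continuous dependence brings our trajectory into any prescribed trapping neighborhood of the sink within bounded time, and it stays there.

This proves the claim for the slow flow. The claim for SGD follows from Proposition 4.1. ∎
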